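# Fixed Worker Groups Cost a Worst-Case Factor of 4e in Large, Low-SNR Over-the-air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning suppresses channel noise by letting workers transmit together, but workers train at different speeds. Air-FedGA resolves this conflict by splitting the workers into fixed, disjoint groups. We determine how much training time this design can lose. We consider a smooth, strongly convex objective with bounded data gradients and a Lipschitz Hessian, and a static Gaussian multiple access channel with negligible upload time. The results are asymptotic: there are finitely many worker types, many workers of each type and a high-dimensional model, and the signal-to-noise ratio is low. In this regime we find the minimax training time, including its leading constant, for four classes of mechanisms. The lower bounds allow nonlinear coding, unlimited memory and noiseless feedback. If each local training permits one upload of bounded energy, the worst-case ratio between the best fixed grouping and the best unrestricted schedule is exactly $4e\approx10.87$. It falls to about $4.91$ if groups may be re-formed during training, or if all types have the same label distribution. Against mechanisms limited only in total energy, fixed grouping loses a worst-case factor of exactly $\min_{M\in\mathbb N}M\Delta^{1/M}$, where $\Delta$ is the ratio of the longest to the shortest local training time.

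## I. Introduction

In federated learning (FL), a parameter server (PS) trains a model on data held by many workers. Over-the-air computation (AirComp) lets the wireless channel add the workers' updates [2], [3]. This saves energy as well as bandwidth. Amplitudes add, so $n$ workers who send the same signal deliver $n^2$ times the energy of one.

Only simultaneous transmissions obtain this gain, so fast workers must wait for slow ones. The Air-FedGA mechanism of Ma *et al.* [1] partitions the workers once, according to their speeds and labels. Each group then aggregates over the air at the pace of its slowest member. The partition and the transmit powers are chosen by optimizing an upper bound on the loss. This leaves three questions open. **1) Coding:** how fast can any mechanism with fixed groups be, if workers may encode their data arbitrarily? **2) Scheduling:** how much is gained if groups may change or overlap? **3) Energy use:** how much is gained if a worker may divide its energy freely among transmissions?

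We answer all three for strongly convex learning in large, noise-limited systems. Section III and Assumptions 1–3 give the precise model. Table I summarizes the comparisons. Each entry is a supremum over speeds, channel qualities, data shares and label distributions.

**Table I. Exact worst-case ratios of asymptotic minimax training times, under Assumptions 1–3.**

| Restricted mechanisms | Compared with | Worst-case ratio |
|---|---|---|
| Fixed groups | Overlapping groups | $4e\approx10.87$ |
| Regrouping | Overlapping groups | $\kappa\approx4.91$ |
| Fixed groups, identical label distributions | Overlapping groups | $\kappa\approx4.91$ |
| Fixed groups, speed ratio $\Delta$ | Total energy limit only | $\Phi(\Delta)$ |

Here
$$\kappa=\min_{y>0}\frac{y}{(1-e^{-y/2})^2},\qquad \Phi(\Delta)=\min_{M\in\{1,2,\dots\}}M\Delta^{1/M}.\tag{1}$$

Our contributions, all within this model, are the following.

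- We prove a lower bound on the training time of each of the four classes in Table I. It holds for all codes, even if each worker knows its loss function exactly and hears every channel output (Theorem 1).
- We match each bound up to a factor $1+o(1)$ with uncoded transmission and a convex power control problem (Theorem 2).
- We show that groups formed from geometric ranges of speed guarantee the ratios in Table I (Theorem 3). We then construct systems on which no grouping mechanism improves them (Theorem 4).

These ratios concern the *best* mechanism with fixed groups. Air-FedGA obeys the lower bound for that class but need not attain it.

Section II discusses earlier work, and Section III defines the model. Section IV proves the lower bound. Section V gives the algorithms, Section VI gives the extremal examples, and Section VII concludes.

## II. Related Works

### A. Asynchronous Federated Learning

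Chai *et al.* [4] sort workers into tiers by speed. Tyurin and Richtárik [5] find the optimal time complexity of stochastic optimization with unequal worker speeds, up to constant factors. Their methods collect several gradients at one model before updating it, as ours does. Begunov and Tyurin [6] show that, for a common loss, synchronizing the fastest workers loses at most a logarithmic factor.

These works assume reliable links. A gradient is then equally useful whoever else transmits at that moment. Over the air, the value of a transmission grows quadratically with the number of workers that share it, and this effect produces the ratios studied here.

### B. Federated Learning via Over-the-air Computation

Sery and Cohen [7] show that the energy per worker can decrease almost as the inverse square of the number of workers. Hellström *et al.* [8] reduce noise by retransmission. Kou *et al.* [9] periodically aggregate whichever workers are ready. Like [1], these papers analyze particular mechanisms.

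Lower bounds for general encoders are known for optimization with one worker [10] or identical workers [11], and for estimation from identically distributed samples [12]. They are tight up to constant or logarithmic factors and do not model unequal speeds. Gastpar [13] proves that uncoded transmission is exactly optimal in a symmetric Gaussian sensor network. We know of no earlier minimax result for over-the-air learning with unequal speeds, and of no bound on the loss caused by fixed groups.

Several of our tools are classical. Lemma 1 combines a cut-set bound and the maximum entropy inequality with an error covariance argument of the kind used in Gaussian multiterminal source coding [14]. Lemma 3 is a duality in the style of Elfving [15], and Theorem 2 uses Polyak–Juditsky averaging [16]. Randomly shifted geometric scales appear in [17], and power-of-two periods in [18].

## III. System Model

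### A. Federated Learning

There are $d$ types of workers and $n$ workers of each type. Type $j\in[d]$ has

- a training rate $r_j>0$, meaning that one local training takes time $1/r_j$;
- a channel quality $p_j>0$;
- a data share $a_j>0$, with $\sum_ja_j=1$;
- a label distribution $\boldsymbol\alpha_j=(\alpha_j^1,\dots,\alpha_j^K)$ over $K$ classes.

We call these parameters the *profile*. We order the types so that $r_1\le\dots\le r_d$, and put $\Delta=r_d/r_1$. The global label distribution is $\boldsymbol\lambda=\sum_ja_j\boldsymbol\alpha_j$.

Worker $i$ holds a loss $f_i:\mathbb R^q\to\mathbb R$. Let $F_j$ be the average of the losses of type $j$. The PS seeks the minimizer $\mathbf w^*$ of
$$F(\mathbf w)=\frac\mu2\|\mathbf w\|^2+\sum_ja_jF_j(\mathbf w),\qquad\mu>0.$$

### B. Over-the-air Mechanisms

*1) Channel.* In slot $s$, worker $i$ sends $\mathbf x_s^i\in\mathbb R^q$, and the PS receives
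$$\mathbf y_s=\sum_i\mathbf x_s^i+\mathbf z_s,\qquad\mathbf z_s\sim\mathcal N(0,\mathbf I_q/q),$$
with independent noise in different slots. A worker *uploads* in slot $s$ if $\mathbf x_s^i\ne0$. A worker of type $j$ has an energy budget of $p_jP$ per local training.

This is the channel of [1] with constant gains, after normalization. For gain $h_i$, budget $\hat E^i$ and noise variance $\sigma_0^2$ per entry, $p_jP=h_i^2\hat E^i/(q\sigma_0^2)$ is the worker's signal-to-noise ratio (SNR). We neglect the duration of a slot.

*2) Coding.* A mechanism with deadline $T$ uses a finite, arbitrarily large number of slots in $[0,T]$. All parties know the system parameters, a random seed $U$ and all past channel outputs. The signal $\mathbf x_s^i$ may be any measurable function of this common information and of $f_i$. The decisions of the PS, including the final model $\hat{\mathbf w}$, depend only on the common information.

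*3) Scheduling.* We consider four classes, each contained in the one before. The constraints must hold in every execution.

- **Energy only (en).** A worker of type $j$ satisfies $\sum_s\|\mathbf x_s^i\|^2\le r_jT\,p_jP$.
- **Overlapping groups (ovl).** A worker of type $j$ satisfies $\|\mathbf x_s^i\|^2\le p_jP$ in each slot, and makes at most $r_jt$ uploads by each time $t$.
- **Regrouping (reg).** In addition, the PS divides time into phases and picks a partition of the workers for each phase, possibly adaptively. Each slot belongs to one group, and only its members may upload. In a phase of length $T'$, a group whose slowest member has rate $\rho$ gets at most $\rho T'$ slots.
- **Fixed groups (fix).** There is one phase, and its partition is a deterministic function of the system parameters.

A partition may split a type among several groups. Air-FedGA belongs to the last class.

For a class $X$, the *minimax training time* $T_X$ is the infimum of the deadlines at which some mechanism in $X$ guarantees $\mathbb E F(\hat{\mathbf w})-F(\mathbf w^*)\le\varepsilon$ for all losses satisfying Assumptions 1 and 2 below.

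## IV. Lower Bound Analysis

### A. Assumptions

**Assumption 1 (Regularity).** Each $f_i$ is convex and twice differentiable, with $\|\nabla f_i\|\le G$. The gradient of $F$ is $L$-Lipschitz, where $L\ge\mu$, and its Hessian is $L'$-Lipschitz.

Regularized logistic regression with bounded features is an example.

**Assumption 2 (Label skew).** There are differentiable class losses $\ell_1,\dots,\ell_K$ such that $F_j=\sum_k\alpha_j^k\ell_k$ for every $j$.

In [1], this identity is imposed on each worker. We impose it only on the pooled data of each type, so workers of one type may hold different losses. Our lower bound uses this freedom. If each type has its own class, Assumption 2 is vacuous and the data are arbitrarily heterogeneous.

**Assumption 3 (Large, noise-limited system).** The profile and $\mu,L,L',G$ are fixed, while
$$q\to\infty,\qquad\varepsilon\to0,\qquad n^2\varepsilon\to\infty,\qquad n^2P\varepsilon\ln(1/\varepsilon)\to0.$$

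The third condition says that $\varepsilon$ is large compared with the loss caused by ignoring one worker. The fourth says that one aggregation, whose noise variance has order $1/(n^2P)$, is much too noisy for the target. The conditions hold, for example, if $P=n^{-2}$, $\varepsilon=n^{-1}$ and $n,q\to\infty$. No relation between $q$ and $n$ is required.

### B. Analysis of the Lower Bound

For $\mathbf m\in\mathbb R^d$ and $S\subseteq[d]$, define
$$A(S)=\sum_{j\in S}|m_j|\sqrt{p_j},\qquad\psi(r)=A(\{j:r_j\ge r\}).$$
For nonempty $S$, let $\rho_S=\min_{j\in S}r_j$. With $\mathbf V$ ranging over the partitions of $[d]$, put
$$Q_{\mathbf V}(\mathbf m)=\sum_{S\in\mathbf V}\rho_SA(S)^2,\qquad Q_{\rm reg}(\mathbf m)=\max_{\mathbf V}Q_{\mathbf V}(\mathbf m),$$
$$Q_{\rm ovl}(\mathbf m)=\int_0^\infty\psi(r)^2\,dr=\sum_{j,j'}|m_jm_{j'}|\sqrt{p_jp_{j'}}\min(r_j,r_{j'}),$$
$$Q_{\rm en}(\mathbf m)=\Big(\sum_j|m_j|\sqrt{p_jr_j}\Big)^2.$$
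Each of these is a squared norm. It measures the received energy per unit time that a set with $|m_j|$ workers of type $j$ can deliver, in units of $P$.

The labels enter through the affine set
$$\mathcal M=\big\{(\langle\boldsymbol\alpha_j,\mathbf u\rangle)_{j\in[d]}:\ \mathbf u\in\mathbb R^K,\ \langle\boldsymbol\lambda,\mathbf u\rangle=1\big\}.$$
It contains the all-ones vector $\mathbf 1$, and each of its members satisfies $\sum_ja_jm_j=1$. Hence the following numbers are positive and finite:
$$\Gamma_{\rm fix}=\max_{\mathbf V}\min_{\mathbf m\in\mathcal M}Q_{\mathbf V}(\mathbf m),\qquad\Gamma_X=\min_{\mathbf m\in\mathcal M}Q_X(\mathbf m)\quad(X={\rm reg},{\rm ovl},{\rm en}).\tag{2}$$

The hard instances divide some of the workers into *teams*. Members of a team share one unknown vector, and different teams have independent vectors. The *energy* of a team $\mathcal A$ is $\sum_s\|\sum_{i\in\mathcal A}\mathbf x_s^i\|^2$. The first lemma converts a bound on this energy into an estimation error.

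**Lemma 1.** *Let $\mathbf g_1,\dots,\mathbf g_B$ be independent and uniform on the ball of radius $G$ in $\mathbb R^q$. Let $\mathcal A_1,\dots,\mathcal A_B$ be disjoint teams. Suppose that the losses in $\mathcal A_b$ are determined by $\mathbf g_b$, that all other losses are fixed, and that each team always has energy at most $\mathcal E$. Then every estimate $\hat{\mathbf g}$ made by the PS satisfies*
$$\mathbb E\Big\|\hat{\mathbf g}-\sum_b\mathbf g_b\Big\|^2\ge\frac{G^2}{1/B+e^{\mathcal E}/\chi_q-1},$$
*where $\chi_q=q\,\omega_q^{2/q}/(2\pi e)$ and $\omega_q$ is the volume of the unit ball.*

Stirling's formula gives $\chi_q\to1$ as $q\to\infty$.

*Proof.* Let $Y$ denote all channel outputs. Fix $b$, and put $W=(U,(\mathbf g_{b'})_{b'\ne b})$ and $\mathbf X_s=\sum_{i\in\mathcal A_b}\mathbf x_s^i$. Given $W$ and $\mathbf y_{<s}$, the signals of all workers outside $\mathcal A_b$ in slot $s$ are known. A Gaussian maximizes entropy for a given second moment, so
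$$I(\mathbf g_b;Y\mid W)=\sum_s\big[h(\mathbf X_s+\mathbf z_s\mid W,\mathbf y_{<s})-h(\mathbf z_s)\big]\le\frac q2\sum_s\ln\big(1+\mathbb E\|\mathbf X_s\|^2\big)\le\frac{q\mathcal E}2.$$
Thus $h(\mathbf g_b\mid Y,W)\ge\ln(\omega_qG^q)-q\mathcal E/2$. By the same maximum entropy property, every function $\phi$ satisfies
$$\mathbb E\|\mathbf g_b-\phi(Y,W)\|^2\ge\frac q{2\pi e}\,e^{2h(\mathbf g_b\mid Y,W)/q}\ge\chi_qG^2e^{-\mathcal E}.\tag{3}$$

Let $\mathbf e_b=\mathbf g_b-\mathbb E[\mathbf g_b\mid U,Y]$. Define the $B\times B$ matrix $\mathbf D$ by $D_{bb'}=\mathbb E\langle\mathbf e_b,\mathbf e_{b'}\rangle/G^2$. For every $\mathbf v\in\mathbb R^B$ and every $b$,
$$\chi_qe^{-\mathcal E}v_b^2\le\mathbf v^\top\mathbf D\mathbf v\le\|\mathbf v\|^2.\tag{4}$$
The left inequality follows from (3), because $\mathbf e_{b'}$ is a function of $(Y,W)$ for $b'\ne b$. The right one holds because $\mathbb E\|\sum_bv_b\mathbf e_b\|^2\le\mathbb E\|\sum_bv_b\mathbf g_b\|^2\le G^2\|\mathbf v\|^2$.

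By (4), $\mathbf D$ is invertible and $\mathbf J=\mathbf D^{-1}-\mathbf I$ is positive semidefinite. Taking $\mathbf v$ in (4) to be the $b$-th column of $\mathbf D^{-1}$ gives $(\mathbf D^{-1})_{bb}\le e^{\mathcal E}/\chi_q$. So the diagonal entries of $\mathbf J$, and therefore all its entries, are at most $e^{\mathcal E}/\chi_q-1$. By the Cauchy–Schwarz inequality,
$$\mathbf 1^\top\mathbf D\mathbf 1\ge\frac{B^2}{\mathbf 1^\top\mathbf D^{-1}\mathbf 1}\ge\frac{B^2}{B+B^2(e^{\mathcal E}/\chi_q-1)}.$$
The minimum mean squared error for $\sum_b\mathbf g_b$ is $G^2\,\mathbf 1^\top\mathbf D\mathbf 1$, which proves the lemma. ∎

The second lemma finds teams of small energy in any mechanism.

**Lemma 2.** *Fix $B$ and a class $X$, and let $\zeta\to\infty$ with $\zeta=o(n)$. For every mechanism in $X$ with deadline $T$, there are $\mathbf m\in\mathcal M$ and $B$ disjoint teams with the following properties. Each team has $\lceil\zeta|m_j|\rceil$ workers of type $j$, and its energy is always at most $(1+o(1))\zeta^2PT\,\Gamma_X$. The $o(1)$ term is uniform over mechanisms.*

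*Proof.* For $X\ne{\rm fix}$, let $\mathbf m$ minimize $Q_X$ on $\mathcal M$, and take any disjoint teams of the stated composition. They exist because $\zeta=o(n)$. Note that $\lceil\zeta|m_j|\rceil=(1+o(1))\zeta|m_j|$.

*Energy only.* The square root of the energy is a Euclidean norm of the team's summed signal. By the triangle inequality it is at most $\sum_j\lceil\zeta|m_j|\rceil\sqrt{r_jTp_jP}$. Squaring gives the claim.

*Overlapping groups.* Two workers $i,i'$ of types $j,j'$ both upload in at most $T\min(r_j,r_{j'})$ slots. Hence
$$\sum_s\langle\mathbf x_s^i,\mathbf x_s^{i'}\rangle\le PT\sqrt{p_jp_{j'}}\min(r_j,r_{j'}).$$
Summing over all ordered pairs in the team, including $i=i'$, gives the claim.

*Regrouping.* Consider a phase of length $T'$. Let $\rho_g$ be the smallest rate in group $g$, and let $\beta_{jg}$ be the fraction of the team's workers of type $j$ that lie in $g$. The energy in this phase is at most
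$$(1+o(1))\,\zeta^2PT'\sum_g\rho_g\Big(\sum_j\beta_{jg}|m_j|\sqrt{p_j}\Big)^2.$$
Each row $(\beta_{jg})_g$ is a probability vector on the groups with $\rho_g\le r_j$; if $m_j=0$, choose any such vector. The sum is convex in $\beta$, so it is largest when each row is a unit vector. Such a choice defines a partition $\mathbf V$ of the types, and the sum is then at most $Q_{\mathbf V}(\mathbf m)\le\Gamma_{\rm reg}$. Adding the phases gives the claim.

*Fixed groups.* For each $\mathbf V$, fix a minimizer $\mathbf m^{\mathbf V}$ of $Q_{\mathbf V}$ on $\mathcal M$. Put
$$n_0=B\Big\lceil\zeta\max_{\mathbf V,j}|m_j^{\mathbf V}|\Big\rceil=\Theta(\zeta).$$
We reserve $n_0$ workers of each type, according to the mechanism's partition.

- If some group contains at least $n_0$ workers of type $j$, call the type *concentrated*. Choose one such group as its home, and reserve the workers there.
- Otherwise call the type *scattered*. List its workers group by group, and reserve those at the first $n_0$ multiples of $\lfloor n/n_0\rfloor$. Any one group then contains at most $\lceil n_0/\lfloor n/n_0\rfloor\rceil=o(\zeta)$ of them.

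Let $\mathbf V$ join the concentrated types that share a home and leave each scattered type alone. Take $\mathbf m=\mathbf m^{\mathbf V}$, and form the teams from reserved workers.

The home of a block $S$ has at most $\rho_ST$ slots. So the concentrated part of a team has energy at most $(1+o(1))\zeta^2PT\,Q_{\mathbf V}(\mathbf m)$, and $Q_{\mathbf V}(\mathbf m)\le\Gamma_{\rm fix}$. A scattered type $j$ with $n_g$ team members in group $g$ has energy at most $r_jTp_jP\sum_gn_g^2=o(\zeta^2PT)$. The triangle inequality combines these parts and gives the claim. ∎

**Theorem 1.** *Under Assumptions 1–3, each of the four classes $X$ satisfies*
$$T_X\ge(1-o(1))\frac{T_0}{\Gamma_X},\qquad\text{where }\ T_0=\frac{G^2}{2\mu\varepsilon n^2P}.$$

*Proof.* Fix $\tau\in(0,1)$, and consider a mechanism with deadline $T=\tau T_0/\Gamma_X$. Mechanisms with shorter deadlines are included, since they can stay silent until $T$. Choose $\delta>0$ small and then $B$ large, so that
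$$\frac{\delta}{1/B+e^\delta-1}>\tau.\tag{5}$$
Set $\zeta^2=\delta/(PT\Gamma_X)=2\mu\delta\varepsilon n^2/(\tau G^2)$. Assumption 3 gives $\zeta\to\infty$ and $\zeta=o(n)$. Lemma 2 therefore provides teams of energy at most $\delta+o(1)$, with $m_j=\langle\boldsymbol\alpha_j,\mathbf u\rangle$ for some $\mathbf u$ satisfying $\langle\boldsymbol\lambda,\mathbf u\rangle=1$.

Draw $\mathbf g_1,\dots,\mathbf g_B$ as in Lemma 1, and let $\mathbf g=\sum_b\mathbf g_b$. Give each worker of type $j$ in team $b$ the loss
$$f_i(\mathbf w)=-\frac{\zeta m_j}{\lceil\zeta|m_j|\rceil}\langle\mathbf g_b,\mathbf w\rangle,$$
and give all other workers the loss zero. Assumption 1 holds. Since $F_j(\mathbf w)=-(\zeta m_j/n)\langle\mathbf g,\mathbf w\rangle$, Assumption 2 holds with $\ell_k(\mathbf w)=-(\zeta u_k/n)\langle\mathbf g,\mathbf w\rangle$. Because $\sum_ja_jm_j=1$,
$$F(\hat{\mathbf w})-F(\mathbf w^*)=\frac\mu2\Big\|\hat{\mathbf w}-\frac{\zeta}{\mu n}\mathbf g\Big\|^2.$$
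By Lemma 1, the expectation of this gap is at least
$$\frac{\zeta^2}{2\mu n^2}\cdot\frac{G^2}{1/B+e^\delta-1+o(1)}=\frac\varepsilon\tau\cdot\frac{\delta}{1/B+e^\delta-1+o(1)}.$$
By (5), this eventually exceeds $\varepsilon$. The mechanism thus fails for some value of $(\mathbf g_1,\dots,\mathbf g_B)$. Since $\tau<1$ was arbitrary, the theorem follows. ∎

### C. Discussions

Comparing terms gives $Q_{\mathbf V}\le Q_{\rm ovl}\le Q_{\rm en}$, so $\Gamma_{\rm fix}\le\Gamma_{\rm reg}\le\Gamma_{\rm ovl}\le\Gamma_{\rm en}$. The first two differ only in the order of the maximum and the minimum in (2). A fixed partition faces the team that is worst for it, whereas regrouping can hedge among teams.

Unequal speeds alone need not separate the classes.

**Corollary 1.** *Suppose that each type has its own class, and that $a_j=1/d$ and $p_j=1$ for all $j$. Then all four constants equal $d^2r_1$, and a single synchronous group attains this value.*

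Indeed, here $\mathcal M=\{\mathbf m:\sum_jm_j=d\}$. A single group has $Q_{\mathbf V}\ge d^2r_1$ on $\mathcal M$, while $Q_{\rm en}(d,0,\dots,0)=d^2r_1$.

## V. Problem Formulation and Algorithm Description

### A. Problem Formulation

A *schedule* $\nu$ is a family of sets $S\subseteq[d]$ that covers $[d]$, together with rates $\nu_S>0$. All workers whose types lie in $S$ transmit together $\nu_S$ times per unit time. Define
$$Q_\nu(\mathbf m)=\sum_S\nu_SA(S)^2,\qquad\Gamma(\nu)=\min_{\mathbf m\in\mathcal M}Q_\nu(\mathbf m).$$
Each class $X$ has a schedule with $\Gamma(\nu)=\Gamma_X$, which we run in frames of length $H$. Sets of rate zero are omitted.

1. **Fixed groups.** Take a maximizing $\mathbf V$ in (2), and let $\nu_S=\rho_S$ for $S\in\mathbf V$.
2. **Regrouping.** The function $\sum_{\mathbf V}\pi_{\mathbf V}Q_{\mathbf V}(\mathbf m)$ is continuous, convex in $\mathbf m$ and linear in the probability vector $\pi$, which ranges over a compact set. By the minimax theorem [19], some $\pi$ satisfies $\min_{\mathcal M}\sum_{\mathbf V}\pi_{\mathbf V}Q_{\mathbf V}=\Gamma_{\rm reg}$. In each frame, use $\mathbf V$ for a phase of length $\pi_{\mathbf V}H$. This gives $\nu_S=\rho_S\sum_{\mathbf V\ni S}\pi_{\mathbf V}$.
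3. **Overlapping groups.** Use the *nested* schedule $\nu_{\{j,\dots,d\}}=r_j-r_{j-1}$, where $r_0=0$. Whenever a worker transmits, all faster workers join it. Type $j$ uploads at rate $r_j$, and $Q_\nu=Q_{\rm ovl}$.
4. **Energy only.** Use $\nu_{[d]}=r_d$, and replace each $p_j$ by $p_jr_j/r_d$ in $Q_\nu$ and in the algorithm below. This respects the energy budgets and gives $Q_\nu=Q_{\rm en}$.

We round the numbers of slots down and place the slots at the end of their frame or phase. The constraints of the class then hold, and $S$ gets $(1+o(1))\nu_SH$ slots per frame as $H\to\infty$.

For a given schedule, we choose a receiver weight $c_S$ for each set and an aggregation weight $b_{S,j}$ for each $j\in S$:
$$\textbf{(P1):}\quad\min_{b,c}\ \sum_S\nu_Sc_S^2\qquad\text{s.t.}\quad|b_{S,j}|\le c_S\sqrt{p_j},\qquad\sum_S\nu_S\sum_{j\in S}b_{S,j}\boldsymbol\alpha_j=\boldsymbol\lambda.$$
The objective measures the noise. The first constraint is the energy limit, and the second makes the aggregate gradient unbiased. Only the total label distribution is constrained, so individual groups may be far from balanced.

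### B. Power Control

**Lemma 3.** *The optimal value of (P1) is $1/\Gamma(\nu)$, and it is attained. Every feasible point satisfies*
$$1\le\sum_S\nu_Sc_SA(S)\qquad\text{for all }\mathbf m\in\mathcal M.\tag{6}$$

*Proof.* Let $\mathbf m\in\mathcal M$ come from $\mathbf u$. The inner product of the second constraint with $\mathbf u$ is $1=\sum_S\nu_S\sum_{j\in S}b_{S,j}m_j$. The first constraint then gives (6). By Cauchy–Schwarz, the objective is at least $1/\Gamma(\nu)$.

For the converse, give the arrays $\eta=(\eta_{S,j})_{j\in S}$ the norm
$$\|\eta\|^2=\sum_S\nu_S\Big(\sum_{j\in S}\sqrt{p_j}\,|\eta_{S,j}|\Big)^2.$$
On the subspace of arrays $\eta_{S,j}=\langle\boldsymbol\alpha_j,\mathbf u\rangle$, consider the functional $\langle\boldsymbol\lambda,\mathbf u\rangle=\sum_ja_j\langle\boldsymbol\alpha_j,\mathbf u\rangle$. It is well defined because the schedule covers $[d]$, and its norm is $\Gamma(\nu)^{-1/2}$.

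By the Hahn–Banach theorem, it extends to a functional $\sum_S\nu_S\sum_{j\in S}b_{S,j}\eta_{S,j}$ of the same norm. The squared norm of this extension is $\sum_S\nu_Sc_S^2$, where $c_S=\max_{j\in S}|b_{S,j}|/\sqrt{p_j}$. Agreement on the subspace is the second constraint of (P1). ∎

**Algorithm 1: Training with schedule $\nu$ and deadline $T$**

1. Solve (P1), and discard the sets with $c_S=0$.
2. Set $t_0=\lceil(L/\mu)\ln(1/\varepsilon)\rceil$, $t_1=\lceil\min\{t_0^2,\sqrt{t_0T}\}\rceil$, $H=T/t_1$ and $\mathbf w_0=0$.
3. For each frame $t=0,\dots,t_1-1$:
   - In every slot of $S$, each worker $i$ of type $j\in S$ sends $\dfrac{b_{S,j}\sqrt P}{c_SG}\nabla f_i(\mathbf w_t)$.
   - With $\bar{\mathbf y}_S$ the mean output of these slots, the PS sets
$$\hat{\mathbf g}_t=\mu\mathbf w_t+\frac G{n\sqrt P}\sum_S\nu_Sc_S\bar{\mathbf y}_S,\qquad\mathbf w_{t+1}=\mathbf w_t-\hat{\mathbf g}_t/L.$$
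4. Return the average $\hat{\mathbf w}$ of $\mathbf w_{t_0},\dots,\mathbf w_{t_1-1}$.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 reaches accuracy $\varepsilon$ with deadline $(1+o(1))T_0/\Gamma(\nu)$. Consequently, each of the four classes satisfies*
$$T_X=(1+o(1))\,\frac{G^2}{2\mu\,\varepsilon\,n^2P\,\Gamma_X}.\tag{7}$$

*Proof.* Fix $\tau>1$, and let $T=\tau T_0/\Gamma(\nu)$. Assumption 3 gives $t_0\to\infty$ and $T/t_0\to\infty$. Hence $t_1/t_0\to\infty$, $H\to\infty$ and $t_1^2\varepsilon\to0$.

By the first constraint of (P1), each signal has energy at most $p_jP$. By the second constraint and Assumption 2,
$$\sum_S\nu_S\sum_{j\in S}b_{S,j}\nabla F_j=\sum_k\lambda_k\nabla\ell_k=\sum_ja_j\nabla F_j.$$
Thus $\hat{\mathbf g}_t=\nabla F(\mathbf w_t)+\boldsymbol\xi_t$, where the $\boldsymbol\xi_t$ are independent centered Gaussian vectors. Lemma 3 gives
$$v:=\mathbb E\|\boldsymbol\xi_t\|^2=(1+o(1))\frac{G^2}{n^2P}\sum_S\frac{\nu_S^2c_S^2}{\nu_SH}=(1+o(1))\frac{2\mu\varepsilon\,t_1}{\tau}.\tag{8}$$

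The map $\mathbf w\mapsto\mathbf w-\nabla F(\mathbf w)/L$ contracts distances by the factor $1-\mu/L$. Also $\|\mathbf w^*\|\le G/\mu$ and $\mathbb E\|\boldsymbol\xi_t\|^4\le3v^2$. For $t\ge t_0$, Minkowski's inequality therefore gives
$$\big(\mathbb E\|\mathbf w_t-\mathbf w^*\|^4\big)^{1/4}\le\frac{\varepsilon G+3^{1/4}\sqrt v}{\mu}=O(\sqrt v).\tag{9}$$

Let $t'=t_1-t_0$, and let the sums below run over $t_0\le t<t_1$. Adding the updates gives
$$\frac1{t'}\sum_t\nabla F(\mathbf w_t)=\frac L{t'}(\mathbf w_{t_0}-\mathbf w_{t_1})-\frac1{t'}\sum_t\boldsymbol\xi_t.$$
When we expand $\nabla F(\mathbf w_t)$ about the average $\hat{\mathbf w}$, the linear terms cancel in the sum. So
$$\Big\|\nabla F(\hat{\mathbf w})-\frac1{t'}\sum_t\nabla F(\mathbf w_t)\Big\|\le\frac{L'}{2t'}\sum_t\|\mathbf w_t-\hat{\mathbf w}\|^2\le\frac{L'}{2t'}\sum_t\|\mathbf w_t-\mathbf w^*\|^2.$$
Combining these two relations with (9), we obtain
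$$\big(\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\big)^{1/2}\le\sqrt{v/t'}+O(\sqrt v/t')+O(v).$$
By (8), the first term is $(1+o(1))\sqrt{2\mu\varepsilon/\tau}$. The other two are $o(\sqrt\varepsilon)$, since $t'\to\infty$ and $t_1^2\varepsilon\to0$.

Strong convexity gives $F(\hat{\mathbf w})-F(\mathbf w^*)\le\|\nabla F(\hat{\mathbf w})\|^2/(2\mu)$. The expected gap is therefore at most $(1+o(1))\varepsilon/\tau$, uniformly over the losses and the dimension. This is eventually below $\varepsilon$, and $\tau>1$ was arbitrary. The four schedules above and Theorem 1 now give (7). ∎

### C. Worker Grouping Algorithm

By (7), comparing training times reduces to comparing the constants $\Gamma_X$. For a width $y>0$ and a shift $\theta\in[0,1)$, define
$$\sigma_t=e^{y(t+\theta)},\qquad S_t=\{j:\sigma_t\le r_j<\sigma_{t+1}\}\qquad(t\in\mathbb Z).$$
Let $\mathbf V(y,\theta)$ consist of the nonempty sets $S_t$. Then
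$$Q_{\mathbf V(y,\theta)}(\mathbf m)\ge\sum_t\sigma_tA(S_t)^2.\tag{10}$$

**Algorithm 2: Worker grouping**

1. List the partitions $\mathbf V(1,\theta)$ for $\theta\in[0,1)$. There are at most $d$, since the partition changes only when a boundary crosses some $r_j$.
2. Solve (P1) for each, with $\nu_S=\rho_S$, and return a partition of smallest value.

**Theorem 3.** *Every profile satisfies the following bounds.*

*(a) $\Gamma_{\rm ovl}\le4e\,\Gamma_{\rm fix}$, and the partition returned by Algorithm 2 achieves this guarantee.*

*(b) $\Gamma_{\rm ovl}\le\kappa\,\Gamma_{\rm reg}$. If all label distributions are equal, then $\Gamma_{\rm reg}=\Gamma_{\rm fix}$.*

*(c) $\Gamma_{\rm en}\le\Phi(\Delta)\,\Gamma_{\rm fix}$.*

*Proof.* (a) Solve (P1) for the nested schedule. Put $c(r)=c_{\{j,\dots,d\}}$ for $r\in(r_{j-1},r_j]$ and $c(r)=0$ for $r>r_d$. Then $\int_0^\infty c^2=1/\Gamma_{\rm ovl}$. The function $C(r)=\int_0^rc$ is nondecreasing. For every $\mathbf m\in\mathcal M$, inequality (6) gives
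$$1\le\int_0^\infty c\,\psi=\sum_j|m_j|\sqrt{p_j}\,C(r_j)\le\sum_tC(\sigma_{t+1})A(S_t).$$
By Cauchy–Schwarz and (10),
$$\frac1{\min_{\mathcal M}Q_{\mathbf V(y,\theta)}}\le\sum_t\frac{C(\sigma_{t+1})^2}{\sigma_t}=e^y\sum_t\frac{C(\sigma_t)^2}{\sigma_t}.\tag{11}$$
For $y=1$, the average of the right side over $\theta$ is $e\int_0^\infty(C(r)/r)^2dr$. Hardy's inequality [20, Theorem 327] states that $\int_0^\infty(C(r)/r)^2dr\le4\int_0^\infty c^2$. Hence some shift makes the right side of (11) at most $4e/\Gamma_{\rm ovl}$.

(b) Fix $\mathbf m$. We have $A(S_t)=\psi(\sigma_t)-\psi(e^y\sigma_t)$. Averaging (10) over $\theta$ gives
$$Q_{\rm reg}(\mathbf m)\ge\frac1y\int_0^\infty\big(\psi(r)-\psi(e^yr)\big)^2dr\ge\frac{(1-e^{-y/2})^2}{y}\int_0^\infty\psi^2.$$
The last step is the triangle inequality, since $\psi(e^y\,\cdot)$ has $e^{-y/2}$ times the $L^2$ norm of $\psi$. The best width, $y\approx2.513$, gives $Q_{\rm ovl}\le\kappa Q_{\rm reg}$. Now minimize over $\mathcal M$. If all label distributions are equal, then $\mathcal M=\{\mathbf 1\}$, so $\Gamma_{\rm fix}=\Gamma_{\rm reg}$.

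(c) Cut $[r_1,r_d]$ into $M$ ranges of ratio $\Delta^{1/M}$, and let $\mathbf V$ be the resulting partition. Then
$$Q_{\rm en}(\mathbf m)\le\Big(\sum_{S\in\mathbf V}\sqrt{\Delta^{1/M}\rho_S}\,A(S)\Big)^2\le M\Delta^{1/M}Q_{\mathbf V}(\mathbf m).$$
Minimize over $\mathbf m\in\mathcal M$ and over $M$. ∎

Almost the same guarantee as in (a) holds for a partition that ignores the labels, data shares and channels.

**Corollary 2.** *Let $\varphi=(1+\sqrt5)/2$. The partition $\mathbf V=\mathbf V(2\ln\varphi,0)$ depends only on the speeds, and for every profile it satisfies $\Gamma_{\rm ovl}\le\varphi^5\min_{\mathcal M}Q_{\mathbf V}$. Here $\varphi^5\approx11.09$.*

*Proof.* The functions $\sigma_t^{-1/2}\mathbb 1_{(0,\sigma_t]}$ have Gram matrix $(\varphi^{-|t-t'|})_{t,t'}$. Its row sums equal $(\varphi+1)/(\varphi-1)=\varphi^3$, which bounds its operator norm. The inner products of these functions with $c$ are $C(\sigma_t)/\sqrt{\sigma_t}$, so $\sum_tC(\sigma_t)^2/\sigma_t\le\varphi^3\int c^2$. Apply (11) with $e^y=\varphi^2$. ∎

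## VI. Performance Evaluation

The evaluation is analytical. One family of systems shows that every constant in Theorem 3 is best possible.

### A. System Setup

For $h>0$, let
$$a_j=1/d,\qquad r_j=e^{h(j-1)},\qquad p_j=1/r_j,\qquad\text{so that }\ \Delta=e^{h(d-1)}.\tag{12}$$
All workers have equal amounts of data and equal average power $r_jp_jP$. Their speeds are evenly spaced on a logarithmic scale. We use two labelings. In the *skewed* labeling, each type has its own class. In the *IID* labeling, all types have the same label distribution.

### B. Evaluation Results

**Theorem 4.** *Take limits under Assumptions 1–3 and then suprema over profiles. Then*
$$\sup\lim\frac{T_{\rm fix}}{T_{\rm ovl}}=4e,\qquad\sup\lim\frac{T_{\rm reg}}{T_{\rm ovl}}=\kappa.$$
*Over profiles with equal label distributions, the first supremum is $\kappa$. Over profiles with a given speed ratio $\Delta>1$,*
$$\sup\lim\frac{T_{\rm fix}}{T_{\rm en}}=\Phi(\Delta).$$

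*Proof.* By (7), $\lim T_X/T_{X'}=\Gamma_{X'}/\Gamma_X$. Theorem 3 gives the upper bounds, so it remains to approach them.

*1) Skewed labels.* Here $\mathcal M=\{\mathbf m:\sum_jm_j=d\}$. Since $Q_{\rm en}(\mathbf m)=(\sum_j|m_j|)^2$, we have $\Gamma_{\rm en}=d^2$.

Let $\mathbf V$ be any partition, with $M$ blocks. Let $\Delta_S$ be the ratio of the largest to the smallest rate in $S$. Then $\Delta_S\ge e^{h(|S|-1)}$, and Jensen's inequality gives
$$Z:=\sum_{S\in\mathbf V}\Delta_S\ge Me^{h(d/M-1)}\ge e^{-h}\Phi(\Delta).$$
Put $m_j=d\Delta_S/Z$ on the fastest type of each block $S$, and $m_j=0$ elsewhere. Then $\mathbf m\in\mathcal M$ and
$$Q_{\mathbf V}(\mathbf m)=\sum_S\frac{(d\Delta_S/Z)^2}{\Delta_S}=\frac{d^2}Z.$$
Since $\mathbf V$ was arbitrary,
$$\Gamma_{\rm fix}\le d^2e^h/\Phi(\Delta).\tag{13}$$

Next, let $c(r)=1$ on $(0,1]$, $c(r)=1/(2\sqrt r)$ on $(1,\Delta]$, and $c(r)=0$ beyond. Then $\int_0^{r_j}c=\sqrt{r_j}$ and $\int c^2=1+\frac14\ln\Delta$. Every $\mathbf m\in\mathcal M$ satisfies $d\le\sum_j|m_j|=\int c\,\psi$. By Cauchy–Schwarz,
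$$\Gamma_{\rm ovl}\ge\frac{d^2}{1+\frac14\ln\Delta}.\tag{14}$$

Keep $\Delta$ fixed and let $d\to\infty$, so that $h\to0$. By (13) and (14),
$$\liminf\frac{\Gamma_{\rm en}}{\Gamma_{\rm fix}}\ge\Phi(\Delta),\qquad\liminf\frac{\Gamma_{\rm ovl}}{\Gamma_{\rm fix}}\ge\frac{\Phi(\Delta)}{1+\frac14\ln\Delta}.\tag{15}$$
The inequality $e^x\ge ex$ gives $\Phi(\Delta)\ge e\ln\Delta$. Letting $\Delta\to\infty$ in the second bound yields $4e$.

*2) IID labels.* Here $\mathcal M=\{\mathbf 1\}$. For fixed $h$ and $d\to\infty$,
$$\Gamma_{\rm ovl}=\sum_{j,j'}e^{-h|j-j'|/2}=(1+o(1))\,d\,\frac{1+e^{-h/2}}{1-e^{-h/2}}.$$
For any block $S$, the definition of $\kappa$ in (1) gives
$$\rho_SA(S)^2=\Big(\sum_{j\in S}\sqrt{\rho_S/r_j}\Big)^2\le\Big(\frac{1-e^{-h|S|/2}}{1-e^{-h/2}}\Big)^2\le\frac{h|S|}{\kappa(1-e^{-h/2})^2}.$$
Adding the blocks gives $\Gamma_{\rm fix}=\Gamma_{\rm reg}\le hd/[\kappa(1-e^{-h/2})^2]$. Hence
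$$\liminf_{d\to\infty}\frac{\Gamma_{\rm ovl}}{\Gamma_{\rm reg}}\ge\kappa\,\frac{1-e^{-h}}h,$$
which tends to $\kappa$ as $h\to0$. ∎

The factor $4e$ is approached slowly, but the loss is already substantial at moderate speed ratios. Table II evaluates (15). The value $\Delta=10$ corresponds to the range of slowdown factors simulated in [1].

**Table II. Speed-ups over the best fixed grouping on the skewed example, as $d\to\infty$.**

| Speed ratio $\Delta$ | 10 | 100 | 1000 |
|---|---|---|---|
| Overlapping groups, at least | 4.01 | 5.83 | 6.88 |
| Energy only, $\Phi(\Delta)$ | 6.32 | 12.56 | 18.78 |

Our nested schedule lets a worker postpone its uploads until the end of a frame. Most of the gain survives if workers must alternate between training and uploading, as they do in Air-FedGA.

**Corollary 3.** *Under Assumptions 1–3, require also that each upload of type $j$ come at least $1/r_j$ after both the worker's previous upload and the receipt of the model it uses. For every profile and every $\delta>0$, accuracy $\varepsilon$ is eventually reachable in time $(\ln4+\delta)T_{\rm ovl}$. The supremum of the speed-up over fixed grouping is therefore at least $4e/\ln4>7.84$.*

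*Proof.* Divide each frame into $k$ equal parts, indexed by $\theta\in\{0,1/k,\dots,(k-1)/k\}$. In part $\theta$, round $r_j$ down to the nearest value $r_j^\theta\in2^{\theta+\mathbb Z}$. Type $j$ uploads at the positive multiples of $1/r_j^\theta$, measured from the start of the part. This meets the timing requirement.

Each period divides all longer periods, so every slot serves a set of the form $\{j,\dots,d\}$. As $H\to\infty$, we obtain the nested schedule for the rates $k^{-1}\sum_\theta r_j^\theta$. As $k\to\infty$, these rates tend to $r_j\int_0^12^{-\theta}d\theta=r_j/\ln4$. Thus $\Gamma(\nu)\to\Gamma_{\rm ovl}/\ln4$. Theorem 2 with a large fixed $k$ gives the first claim, and Theorem 4 gives the second. ∎

## VII. Conclusion

We have determined the asymptotic minimax training time of strongly convex over-the-air FL with unequal worker speeds, for large, high-dimensional, noise-limited systems. In this regime, coding gives no leading-order gain over uncoded transmission with optimal weights. Replacing fixed groups by a nested schedule gains at most a factor $4e$, and this constant cannot be lowered. Regrouping reduces the worst-case loss to $\kappa\approx4.91$.

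The analysis does not cover fading, high SNR, non-convex losses or significant upload times. For workers that must alternate between training and uploading, we have shown only that the worst-case ratio lies between $4e/\ln4$ and $4e$.
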